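# A Short Proof of Strong Convergence for a Relaxed Two-Inertial Subgradient Extragradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ofem, Ali, George and George proposed a two-inertial subgradient extragradient method for a pseudomonotone Lipschitz-type equilibrium problem and a quasinonexpansive fixed point problem in a real Hilbert space. We give a short proof of their strong convergence theorem, in corrected form. The proof uses one energy inequality and one weak limit. It needs no preliminary bound on the iterates, no estimate of successive differences, and no sequence lemma of Xu, Maingé or Saejung–Yotkaew type. The printed statement needs four corrections: two update rules must be repaired, the Mann parameters must stay away from 1, and a weak closedness property of the bifunction must be assumed. The original proof uses all four, and we show by counterexamples that none can be omitted.

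**2020 Mathematics Subject Classifications:** 65K15, 47J25

**Key Words and Phrases:** Equilibrium problem, fixed point problem, subgradient extragradient method, Halpern iteration, strong convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $g:H\times H\to\mathbb R$. The equilibrium problem (EP) asks for a point of

$$EP(g)=\{q\in C:\ g(q,u)\ge 0\ \text{ for all }u\in C\}.$$

It goes back to Fan [1], and it covers convex minimization, variational inequality problems (VIPs) and Nash equilibria [2]. The fixed point problem (FPP) for $T:H\to H$ asks for a point of $F(T)=\{q:Tq=q\}$. We are concerned with the common solution set $\Omega=EP(g)\cap F(T)$.

The extragradient methods of Flåm and Antipin [3] and Tran et al. [4] solve two strongly convex programs over $C$ in each iteration. Subgradient extragradient methods, introduced for VIPs by Censor et al. [5], solve the second program over a half-space. Yang and Liu [6] treated the common solution problem with step sizes that require no Lipschitz-type constants, and Xie et al. [7] studied an inertial method for it. Ofem et al. [8] used two inertial terms and shrank the extrapolated point towards the origin. Their main result [8, Theorem 4] asserts strong convergence to the element of $\Omega$ of least norm.

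The shrinking makes this a method of Halpern type [9, 10]. The shortest route to such theorems known to us is the one taken in [8]. One bounds the iterates, derives one inequality for the residuals, and derives another of the form $c_{m+1}\le(1-\beta_m)c_m+\beta_m b_m$. One then shows that successive differences vanish along certain subsequences, and applies the lemma of Saejung and Yotkaew [11], which combines lemmas of Xu [12] and Maingé [13]. General convergence theorems for sequences of quasinonexpansive mappings are given in [14, 15].

Our proof is more direct. Let $d_m$ be the squared distance from the $m$-th iterate to $P_\Omega(0)$. Let $1-\beta_m$ be the shrinking factor, and put $\gamma_m=\beta_m/(1-\beta_m)$. Under Assumptions 1 and 2 below we show that, for every $\varepsilon>0$,

$$d_{m+1}\le\max\{\varepsilon,\ d_m-\varepsilon\gamma_m\}\quad\text{for all large }m. \tag{1}$$

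Since $\sum\gamma_m=\infty$, convergence follows at once. At the indices where (1) fails, a single inequality yields boundedness, vanishing residuals and a contradiction. No information about the other indices is needed.

Several ingredients are borrowed. Examining the indices at which the distance fails to decrease is Maingé's idea [13]. The alternative "small or decreasing" is familiar from subgradient methods [16], and testing a weak limit against the projection inequality goes back to Browder [17]. Inertial terms are treated as perturbations in [18]. Lemmas 3 and 4 are versions of the usual step size and extragradient estimates [6, 8], and we prove them in full. Our contribution is the direct proof of (1), together with the counterexamples.

Read literally, [8, Theorem 4] is false (Example 1). We prove it with the corrections listed in Remark 1, each of which is already used in its original proof, and with no other restriction.

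Section 2 collects definitions and elementary facts. Section 3 contains the proof, and Section 4 applies the result to VIPs. Section 5 shows that the corrections are needed, and Section 6 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. For $x,y\in H$ and $\alpha\in[0,1]$,

$$2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2, \tag{2}$$

$$\|(1-\alpha)x+\alpha y\|^2=(1-\alpha)\|x\|^2+\alpha\|y\|^2-\alpha(1-\alpha)\|x-y\|^2. \tag{3}$$

Let $K\subset H$ be nonempty, closed and convex. Its normal cone at $v\in K$ is $N_K(v)=\{z:\langle z,u-v\rangle\le0\ \forall u\in K\}$. Its element of least norm, $p=P_K(0)$, satisfies

$$\langle p,q-p\rangle\ge0\quad\forall q\in K. \tag{4}$$

**Definition 1.** The bifunction $g$ is

(a) *monotone* on $C$ if $g(x,y)+g(y,x)\le0$ for all $x,y\in C$;

(b) *pseudomonotone* on $C$ if $g(x,y)\ge0$ implies $g(y,x)\le0$ for all $x,y\in C$;

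(c) of *Lipschitz type* on $H$, with constants $\ell_1,\ell_2>0$, if

$$g(x,z)-g(x,y)-g(y,z)\le\ell_1\|x-y\|^2+\ell_2\|y-z\|^2\quad\forall x,y,z\in H. \tag{5}$$

A mapping $T:H\to H$ with $F(T)\neq\emptyset$ is *quasinonexpansive* if $\|Tx-q\|\le\|x-q\|$ for all $x\in H$ and $q\in F(T)$. In that case

$$F(T)=\bigcap_{x\in H}\{q:\|Tx-q\|\le\|x-q\|\},$$

where the inclusion $\supset$ follows by taking $x=q$. Each set on the right is a closed half-space or $H$, so $F(T)$ is closed and convex. We call $I-T$ *demiclosed at zero* if $x_n\rightharpoonup q$ and $Tx_n-x_n\to0$ imply $q\in F(T)$.

The subdifferential of $g(x,\cdot)$ at $y$ is denoted by $\partial_2g(x,y)$. A function with a subgradient at every point of $H$ is a supremum of continuous affine functions, so it is convex and lower semicontinuous. We use the textbook optimality condition for a proximal step.

**Lemma 1** ([19, Chapters 12 and 16]). *Let $f:H\to\mathbb R$ be convex and lower semicontinuous, let $K$ be nonempty, closed and convex, and let $w\in H$. Then $f+\frac12\|\cdot-w\|^2$ has a unique minimizer $v$ over $K$, and $w-z-v\in N_K(v)$ for some $z\in\partial f(v)$. In particular,*

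$$f(u)-f(v)\ge\langle w-v,u-v\rangle\quad\forall u\in K.$$

The next lemma is a form of Minty's lemma. The main proof needs it only to know that $P_\Omega(0)$ is well defined and satisfies (4).

**Lemma 2.** *Let $g$ be pseudomonotone on $C$ and satisfy (5). Suppose that $g(x,x)=0$ and that $g(x,\cdot)$ is convex and lower semicontinuous for every $x$. For $q\in C$, the following are equivalent:*

*(a) $q\in EP(g)$;*

*(b) $g(u,q)\le0$ for all $u\in C$;*

*(c) $g(q,u)\ge-(\ell_1+\ell_2)\|u-q\|^2$ for all $u\in C$.*

*By (b), the set $EP(g)$ is closed and convex.*

*Proof.* Pseudomonotonicity gives (a)$\Rightarrow$(b), and (5) with $(x,y,z)=(q,u,q)$ gives (b)$\Rightarrow$(c). If (c) holds, then for $u\in C$ and $t\in(0,1)$,

$$t\,g(q,u)\ge g(q,q+t(u-q))\ge-(\ell_1+\ell_2)t^2\|u-q\|^2.$$

Dividing by $t$ and letting $t\to0$ gives (a). ∎

## 3. Main Results

**Assumption 1.** *The set $C\subset H$ is nonempty, closed and convex, and $g:H\times H\to\mathbb R$ and $T:H\to H$ satisfy the following.*

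*(i) $g$ is pseudomonotone on $C$, satisfies (5), and has $g(x,x)=0$ for all $x\in H$.*

*(ii) $\partial_2g(x,y)\ne\emptyset$ for all $x,y\in H$.*

*(iii) $T$ is quasinonexpansive and $I-T$ is demiclosed at zero.*

*(iv) $\Omega=EP(g)\cap F(T)\neq\emptyset$.*

*(v) If $y_n\in C$, $y_n\rightharpoonup q$ and $\liminf_n g(y_n,u)\ge0$ for every $u\in C$, then $q\in EP(g)$.*

**Assumption 2.** *The parameters satisfy:*

*(i) $\beta_m\in(0,1)$, $\beta_m\to0$ and $\sum_m\beta_m=\infty$;*

*(ii) $\alpha_m\in[a,b]\subset(0,1)$;*

*(iii) $\tau_m\ge0$ and $\tau_m/\beta_m\to0$.*

**Algorithm 3** (the method of [8], corrected).

**Step 0.** Fix $k\in(0,1]$, $\mu\in(0,1)$, $\delta_1>0$, sequences $\mu_m>0$ and $\rho_m<0$, and points $s_{-1},s_0,s_1\in H$. Perform Steps 1–4 for $m=1,2,\dots$

**Step 1.** Put

$$\psi_m=\min\Big\{\mu_m,\frac{\tau_m}{\|s_m-s_{m-1}\|}\Big\},\qquad \theta_m=\max\Big\{\rho_m,\frac{-\tau_m}{\|s_{m-1}-s_{m-2}\|}\Big\},$$

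omitting any fraction with zero denominator, and

$$h_m=\psi_m(s_m-s_{m-1})+\theta_m(s_{m-1}-s_{m-2}),\qquad w_m=(1-\beta_m)(s_m+h_m).$$

**Step 2.** Put $y_m=\operatorname{argmin}_{u\in C}\{\delta_mg(w_m,u)+\frac12\|u-w_m\|^2\}$.

**Step 3.** Take $z_m\in\partial_2g(w_m,y_m)$ with $w_m-\delta_mz_m-y_m\in N_C(y_m)$, and put

$$T_m=\{u\in H:\langle w_m-\delta_mz_m-y_m,u-y_m\rangle\le0\},$$

$$v_m=\operatorname{argmin}_{u\in T_m}\{k\delta_mg(y_m,u)+\tfrac12\|u-w_m\|^2\}.$$

**Step 4.** Put $s_{m+1}=(1-\alpha_m)v_m+\alpha_mTv_m$. With

$$r_m=\|w_m-y_m\|^2+\|v_m-y_m\|^2,\qquad D_m=g(w_m,v_m)-g(w_m,y_m)-g(y_m,v_m),$$

put $\delta_{m+1}=\min\{\delta_m,\mu r_m/(2D_m)\}$ if $D_m>0$, and $\delta_{m+1}=\delta_m$ otherwise.

**Remark 1.** We have made four corrections to the statement in [8].

1. For $D_m\le0$, [8] prints $\delta_{m+1}=\tau_m$. The lower bound in [8, Lemma 3] needs $\delta_{m+1}=\delta_m$.
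2. In $\theta_m$, [8] prints $\min$. The derivation of [8, (36)] needs $\max$.
3. The value $b=1$ is allowed in [8]. The derivation of [8, (44)] needs $\alpha_m(1-\alpha_m)$ to stay away from $0$.
4. Condition (v) is not listed in [8]. The proof there uses the stronger property that $\limsup_n g(y_n,u)=g(q,u)$ when $y_n\rightharpoonup q$.

Examples 1–4 show, in this order, that the theorem fails if any one correction is omitted.

The remaining differences are conventions. We define $g$ and $T$ on the whole space, because $w_m$ and $v_m$ may lie outside $C$. Both norms in (5) are squared, as in the proof of [8, Lemma 3]. Since the theorem concerns infinite sequences, we omit the stopping test $y_m=w_m$, which does not certify that $y_m\in F(T)$.

**Lemma 3.** *Under Assumption 1(i)–(ii), the sequence $\{\delta_m\}$ is nonincreasing and has a limit $\delta\ge\min\{\delta_1,\mu/(2\ell)\}>0$, where $\ell=\max\{\ell_1,\ell_2\}$.*

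*Proof.* By (5), $D_m\le\ell r_m$. Hence $\delta_m\ge\delta_{m+1}\ge\min\{\delta_m,\mu/(2\ell)\}$. ∎

**Lemma 4.** *Let Assumption 1(i)–(ii) hold, and put $c=k(1-\mu)/2$. Whenever $\mu\delta_m/\delta_{m+1}\le(1+\mu)/2$, and hence for all large $m$,*

$$\|v_m-u\|^2+c\,r_m\le\|w_m-u\|^2+2k\delta_m\,g(y_m,u)\quad\forall u\in C. \tag{6}$$

*Proof.* The choice of $z_m$ gives $C\subset T_m$. So, for $u\in C$, Lemma 1 yields

$$k\delta_m[g(y_m,u)-g(y_m,v_m)]\ge\langle w_m-v_m,u-v_m\rangle.$$

Since $z_m\in\partial_2g(w_m,y_m)$ and $v_m\in T_m$,

$$\delta_m[g(w_m,v_m)-g(w_m,y_m)]\ge\delta_m\langle z_m,v_m-y_m\rangle\ge\langle w_m-y_m,v_m-y_m\rangle.$$

Multiply these inequalities by $2$ and $2k$ respectively, add, and use (2):

$$2k\delta_m[g(y_m,u)+D_m]\ge\|v_m-u\|^2-\|w_m-u\|^2+kr_m+(1-k)\|w_m-v_m\|^2.$$

The last term is nonnegative, and Step 4 gives $2\delta_mD_m\le\mu(\delta_m/\delta_{m+1})r_m\le\frac{1+\mu}2r_m$. This proves (6). ∎

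**Theorem 4.** *Under Assumptions 1 and 2, the sequence $\{s_m\}$ of Algorithm 3 converges strongly to $p=P_\Omega(0)$.*

*Proof.* Put

$$d_m=\|s_m-p\|^2,\quad R_m=c\,r_m+a(1-b)\|Tv_m-v_m\|^2,\quad\gamma_m=\frac{\beta_m}{1-\beta_m},\quad e_m=\frac{h_m}{\gamma_m}.$$

Then $\gamma_m\to0$, $\sum\gamma_m=\infty$ and $\|e_m\|\le2\tau_m/\beta_m\to0$.

**Claim 1.** *For all large $m$,*

$$d_{m+1}+R_m\le\|w_m-p\|^2\le d_m-2\gamma_m\langle w_m-e_m,w_m-p\rangle. \tag{7}$$

By (3) and quasinonexpansiveness, $d_{m+1}\le\|v_m-p\|^2-a(1-b)\|Tv_m-v_m\|^2$. Pseudomonotonicity gives $g(y_m,p)\le0$, so (6) with $u=p$ yields the first inequality. For the second, rewrite Step 1 as

$$s_m-p=(w_m-p)+\gamma_m(w_m-e_m)$$

and expand the squared norm.

**Claim 2.** *For each $\varepsilon>0$, we have $d_{m+1}\le\max\{\varepsilon,d_m-\varepsilon\gamma_m\}$ for all large $m$.*

Suppose not. Then, by (7), there are infinitely many $m$ for which $\|w_m-p\|^2>\varepsilon$ and

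$$\frac{R_m}{\gamma_m}+2\|w_m-p\|^2+2\langle p-e_m,w_m-p\rangle<\varepsilon. \tag{8}$$

Consider only these indices. Since $R_m\ge0$ and $e_m\to0$, the quadratic term in (8) forces $\{w_m\}$ to be bounded. Then (8) gives $R_m=O(\gamma_m)$, so $y_m-w_m$, $v_m-w_m$ and $Tv_m-v_m$ tend to $0$.

Pass to a subsequence with $w_m\rightharpoonup q$. Then also $v_m\rightharpoonup q$ and $y_m\rightharpoonup q$, and demiclosedness gives $q\in F(T)$. For each $u\in C$, (6) gives

$$g(y_m,u)\ge\frac{\|v_m-u\|^2-\|w_m-u\|^2}{2k\delta_m}\longrightarrow0,$$

so $q\in EP(g)$ by (v). Thus $q\in\Omega$.

On the other hand, (8) and $\|w_m-p\|^2>\varepsilon$ give $2\langle p-e_m,w_m-p\rangle<-\varepsilon$. In the limit, $2\langle p,q-p\rangle\le-\varepsilon$. This contradicts (4) and proves Claim 2.

Now fix $\varepsilon>0$, and let the inequality of Claim 2 hold for $m\ge N$. By induction,

$$d_n\le\max\Big\{\varepsilon,\ d_N-\varepsilon\sum_{m=N}^{n-1}\gamma_m\Big\}\qquad(n>N).$$

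The sum diverges, so $d_n\le\varepsilon$ for all large $n$. Hence $s_n\to p$. ∎

**Remark 2.** Given Assumption 1(i)–(ii), condition (v) holds automatically in each of the following cases. Let $y_n$ and $q$ be as in (v), and note that $q\in C$.

(a) *Each $g(\cdot,u)$, $u\in C$, is sequentially weakly upper semicontinuous on $C$.* Then $g(q,u)\ge\limsup_n g(y_n,u)\ge0$.

(b) *$g$ is monotone on $C$.* Then $g(u,q)\le\liminf_n g(u,y_n)\le-\limsup_n g(y_n,u)\le0$, and Lemma 2(b) applies.

(c) *$H$ is finite-dimensional.* Put $x_n=2q-y_n$, so that $x_n,y_n\to q$. Convexity and (5) give

$$2g(y_n,q)\le g(y_n,x_n)\le g(y_n,q)+g(q,x_n)+o(1).$$

As $g(q,\cdot)$ is continuous, $\limsup_n g(y_n,q)\le0$. Now (5) for the triple $(y_n,q,u)$ gives $g(q,u)\ge-\ell_2\|u-q\|^2$, and Lemma 2(c) applies.

## 4. Application to Variational Inequality Problem

For $B:H\to H$, put $g(x,y)=\langle Bx,y-x\rangle$. Then $EP(g)$ is the solution set $VI(C,B)$ of the VIP. In Algorithm 3 we have $z_m=Bw_m$ and

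$$y_m=P_C(w_m-\delta_mBw_m),\quad v_m=P_{T_m}(w_m-k\delta_mBy_m),\quad D_m=\langle Bw_m-By_m,v_m-y_m\rangle.$$

We call $B$ pseudomonotone if $g$ is. The following is the corrected form of [8, Corollary 5].

**Corollary 5.** *Let $B$ be pseudomonotone on $H$, $L$-Lipschitz and sequentially weakly continuous. Let Assumption 1(iii)–(iv) and Assumption 2 hold. Then $s_m\to P_{VI(C,B)\cap F(T)}(0)$ strongly.*

*Proof.* Assumption 1(i)–(ii) holds with $\ell_1=\ell_2=L/2$. We check (v) by a known perturbation argument (see [20]).

Let $y_n$ and $q$ be as in (v). If $Bq=0$, then $q\in EP(g)$. Otherwise $\liminf_n\|By_n\|\ge\|Bq\|>0$. For $u\in C$ and large $n$, put

$$u_n=u+\max\{0,-g(y_n,u)\}\frac{By_n}{\|By_n\|^2}.$$

Then $u_n\to u$ and $g(y_n,u_n)\ge0$, so $\langle Bu_n,y_n-u_n\rangle\le0$. In the limit $g(u,q)\le0$, and Lemma 2 gives $q\in EP(g)$. Theorem 4 now applies. ∎

## 5. Examples

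These examples justify Remark 1 and play no part in the proof of Theorem 4. In all of them $C=H$, so $T_m=H$. Unless stated otherwise, $\alpha_m=1/2$, $\beta_m=1/(m+1)$, $\tau_m=\beta_m^2$ and $k=\delta_1=1$.

**Example 1** (the printed step size). Let $H=\mathbb R$, $T=I$ and $g(x,y)=|y-4|-|x-4|$, so that $\Omega=\{4\}$. Take $s_{-1}=s_0=s_1=0$ and $\rho_m=-\tau_m/8$. Since $D_m=0$, the printed rule gives $\delta_{m+1}=\tau_m$. Also $|s_{m+1}-w_m|\le\delta_m$.

While the iterates lie in $(-4,4)$, we have $|h_m|\le2\tau_m$ under either rule for $\theta_m$. Since $\delta_1+3\sum\tau_m<4$, induction shows that all $s_m$ and $w_m$ lie in $(-4,4)$. In particular, the test $y_m=w_m$ is never met. Moreover,

$$(m+1)|s_{m+1}|\le m|s_m|+O(1/m),$$

so $s_m\to0\notin\Omega$. This also refutes [8, Theorem 4] exactly as printed.

**Example 2** (the printed $\theta_m$). Let $H=\mathbb R$, $g=0$, $T=I$, $\rho_m=-8$, $s_{-1}=1$ and $s_0=s_1=0$. Then $s_{m+1}=w_m$, and the printed rule gives $|\theta_m|\ge8$.

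Suppose that $A=\sup_{m\ge0}|s_m-s_{m-1}|$ is finite. Then $A\ge1$ and $|s_m|\le mA$ for $m\ge1$. Step 1 gives

$$4|s_{m-1}-s_{m-2}|\le|s_{m+1}-s_m|+\beta_m|s_m|+\tau_m\le3A\qquad(m\ge1).$$

Thus $4A\le3A$, which is impossible. Hence $\{s_m\}$ is unbounded.

**Example 3** ($\alpha_m\to1$). Let $H=\mathbb R$, $g=0$ and $Tx=2-x$, so that $\Omega=\{1\}$. Take $\alpha_m=1-2^{-m}$ and $\tau_m=4^{-m}$. Let $\beta_m=2/(m+2)$ for odd $m$ and $\beta_m=2^{-m}$ for even $m$.

The iterates are bounded, because $|s_{m+1}-1|\le(1-\beta_m)|s_m-1|+3\beta_m$. Therefore $s_{m+1}=2-(1-\beta_m)s_m+O(2^{-m})$. For odd $m$, two such steps give

$$(m+2)s_{m+2}=ms_m+O(m2^{-m}).$$

So $s_m\to0\notin\Omega$ along the odd indices.

**Example 4** (no condition (v)). We construct an operator that rotates the iterates very slowly about the solution, and we let the shrinking act in bursts.

*The operator.* Let $H=L^2([0,1];\mathbb C)$, regarded as a real Hilbert space. Let $T=I$, and let $p$ be the constant function $1$. Define

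$$(Sz)(\xi)=-i\xi z(\xi),\qquad (U_tz)(\xi)=e^{it\xi}z(\xi),\qquad |z|_n=\sup_{\omega\ge n}\Big|\int_0^1z(\xi)e^{-i\omega\xi}\,d\xi\Big|.$$

The seminorms satisfy $|z|_n\le\|z\|$ and $|p|_n\le2/n$. By the Riemann–Lebesgue lemma, $|z|_n\to0$ for each $z$. Also,

$$|U_tz|_n\ge|z|_n\quad(t\ge0),\qquad |U_tz|_n\ge\Big|\int_0^1z\Big|\quad(t\ge n). \tag{9}$$

Put

$$\varphi(z)=\frac{\inf_{n\ge1}\big(n^{-2}+\max\{0,\tfrac1{20}-|z|_n\}\big)}{1+\|z\|},\qquad Bx=\varphi(x-p)\,S(x-p).$$

The numerator is bounded and 1-Lipschitz, and it is positive because $|z|_n\to0$. Hence $\varphi$ is positive and Lipschitz, and $B$ is $L$-Lipschitz for some $L$. Since $S$ is skew-symmetric and injective, $g(x,y)=\langle Bx,y-x\rangle$ satisfies Assumption 1(i)–(iv) with $\Omega=\{p\}$. By construction,

$$|z|_n\ge\tfrac1{20}\ \Longrightarrow\ \varphi(z)\le n^{-2}. \tag{10}$$

*One step.* Take $\delta_1=\delta\le\mu/L$, so that $\delta_m=\delta$ for all $m$. We shall choose $\beta_m\le1/2$ and $\|s_1-p\|=1$, keeping $\tau_m=\beta_m^2$. Lemma 4 gives

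$$\|s_{m+1}-p\|\le\|w_m-p\|\le(1-\beta_m)\|s_m-p\|+2\beta_m,$$

so all these norms are at most $2$. Put $\varphi_m=\varphi(w_m-p)$ and $t_m=\delta\varphi(y_m-p)$. Then

$$y_m=w_m-\delta\varphi_mS(w_m-p),\qquad s_{m+1}=w_m-t_mS(y_m-p).$$

Since $\varphi$ is Lipschitz, $t_m=O(\varphi_m)$. Using $\|U_t-I+tS\|\le t^2/2$, we obtain

$$w_m=(1-\beta_m)s_m+O(\beta_m^2),\qquad s_{m+1}-p=U_{t_m}(w_m-p)+O(t_m\varphi_m). \tag{11}$$

Here and below, the implied constants do not depend on $m$, $n$ or the choice of $\{\beta_m\}$.

We choose $\beta_m$ in rounds $n=n_0,n_0+1,\dots$, with $n_0$ large. Round $n$ starts at an iterate $x$ with $|x-p|_n\ge1/2$. For the first round, take $s_{-1}=s_0=s_1=p+U_{n_0}p$.

*First part of round $n$.* Take $2n$ steps with $\beta_m=1/n$. As long as $\varphi_m\le n^{-2}$ has held at the preceding steps of this part, (11) shows that $s_m$ and $w_m$ equal $\lambda x+O(1/n)$. Here $\lambda=(1-1/n)^j\in[1/8,1]$ after $j$ steps. It follows that

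$$|w_m-p|_n\ge\lambda|x-p|_n-|p|_n-O(1/n)\ge\tfrac1{16}-O(1/n)>\tfrac1{20}.$$

By (10), the bound $\varphi_m\le n^{-2}$ persists. Since $(1-1/n)^{2n}<1/7$ and $\|x\|\le3$, this part ends at an iterate $x'$ with

$$|x'-p|_n\ge\tfrac1{16}-O(1/n),\qquad\|x'\|\le\tfrac37+O(1/n).$$

*Second part of round $n$.* Take $\beta_m=2^{-m}/n$ until the running sum $t$ of the numbers $t_m$ in this part is at least $n+1$. As long as $\varphi_m\le n^{-2}$, (11) gives

$$s_{m+1}-p=U_{t_m}(s_m-p)+O(\beta_m+t_mn^{-2}).$$

The operators $U_t$ form a group of isometries, so $s_m-p$ and $w_m-p$ equal $U_t(x'-p)+O(1/n)$. By (9) and (10), the bound $\varphi_m\le n^{-2}$ again persists.

This part is finite. Otherwise $\sum t_m$ and $\sum\beta_m$ would converge, so $s_m$, $w_m$ and $y_m$ would converge in norm. Then $t_m=\delta\varphi(y_m-p)$ would have a positive limit, a contradiction. By (9), the final iterate $x''$ satisfies

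$$|x''-p|_{n+1}\ge1-\|x'\|-O(1/n)\ge\tfrac47-O(1/n)\ge\tfrac12,$$

so round $n+1$ can start.

The resulting $\beta_m$ tend to $0$, and each round contributes at least $2$ to their sum. Thus Assumption 2 holds. Nevertheless, $\|s_m-p\|\ge1/2$ at the start of every round.

## 6. Conclusion

Under Assumptions 1 and 2, strong convergence of the corrected method of [8] follows from the energy inequality (7), examined only at the indices where (1) fails. The inertial terms enter only through $\|h_m\|=o(\beta_m)$, so the same proof covers any number of inertial terms, or any other perturbation in Step 1, obeying this bound. The four corrections to the printed statement cannot be omitted, although the closedness condition (v) holds automatically for monotone bifunctions and in finite dimensions.
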